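# The number of users needed for workflow resiliency with user-independent constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** A workflow is $t$-resilient if it can be completed, without violating its security policy, although up to $t$ users are absent. Crampton, Gutin, Karapetyan and Watrigant test resiliency, for $k$ steps and user-independent constraints, by first discarding all but $(k+t)2^{O(k\log k)}$ users. We determine how far a reduction of this kind can be improved.

For user-independent constraints and fixed $t\ge1$, we show that the smallest set of users that keeps a workflow dynamically $t$-resilient has worst-case size $(\beta_t+o(1))^k$. Here $\beta_1\approx1.709$, $\beta_2\approx1.953$, and $\beta_t=2$ for all $t\ge3$. The lower bound needs no complexity assumption. It is approached by workflows that have only counting constraints of bounded scope, and in which every valid plan involves a bounded number of users.

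We also find the smaller exponential base that applies when the steps are linearly ordered. For static and decremental resiliency, again with user-independent constraints and fixed $t$, the worst-case size is $\Theta(k^{t+1})$.

## 1 Introduction

An organization that automates a business process must decide whom to employ in it. An authorization policy says which users may perform which steps, and constraints restrict the combinations. For example, an order and its approval may require different people, while a case file may be seen by at most three. Each additional user has to be trained and trusted, so it is natural to ask for a small set of users with which the workflow can still be completed [10].

If nobody is ever absent, a workflow with $k$ steps never needs more than $k$ users: we keep those who appear in one valid plan. Wang and Li [13] introduced three models in which up to $t$ users may be absent. In the *static* model they leave before execution begins. In the *decremental* model they may leave at any time and do not return. In the *dynamic* model a different set may be absent at each step.

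Crampton, Gutin, Karapetyan and Watrigant [4] studied these models for user-independent constraints, and gave the first fixed-parameter tractability results for them, with parameter $k+t$. Their method is to mark at most $k(k+t)\mathcal B_k$ users, where $\mathcal B_k=2^{\Theta(k\log k)}$ is the Bell number, and to delete the others. One might hope that a number of users polynomial in $k$ is enough, at least when only one person is absent at a time.

In this paper we show that it is not, and we find the true rate of growth. Table 1 gives the results for small $t$.

| | $t=1$ | $t=2$ | $t=3$ |
|---|---|---|---|
| Static or decremental | $\Theta(k^2)$ | $\Theta(k^3)$ | $\Theta(k^4)$ |
| Dynamic, linearly ordered steps | $1.414^k$ | $1.530^k$ | $1.587^k$ |
| Dynamic, partially ordered steps | $1.709^k$ | $1.953^k$ | $2^k$ |

*Table 1. The worst-case number of users that must be kept, for user-independent constraints. In the last two rows the bases are rounded and subexponential factors are omitted.*

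Our contributions, all for user-independent constraints, are:

- to determine the exact exponential base for dynamic resiliency, for every fixed $t\ge1$, with a lower bound that uses only counting constraints (Theorem 2, our main result);
- to do the same for linearly ordered steps, up to polynomial factors, with a lower bound that uses a general user-independent constraint (Theorem 1);
- to show that the base for partially ordered steps remains $2$ whenever $3\le t\le2^{o(k)}$ (Theorem 3);
- to show that polynomially many users suffice for dynamic resiliency if there are only separation-of-duty and at-least constraints (Proposition 1); and
- to determine the order of growth for static and decremental resiliency, for every fixed $t\ge1$ (Theorem 4).

The lower bounds apply to every reduction that works by deleting users, whatever its running time.

Section 2 contains definitions and a discussion of earlier work, including two corrections to [4]. Section 3 gives the reduction behind our upper bounds for dynamic resiliency, and Section 4 gives the matching constructions. Section 5 treats weaker notions of resiliency. We close with some open questions.

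## 2 Definitions and related work

We write $[n]=\{1,\dots,n\}$. Throughout, $t\ge1$ and $q=t+1$.

### 2.1 Workflows and user-independent constraints

A *workflow* is a tuple $W=((S,<),U,A,C)$. Here $(S,<)$ is a partially ordered set of $k$ steps, $U$ is a finite set of users, $A\subseteq S\times U$ is the authorization policy, and $C$ is a set of constraints. A constraint has a *scope* $T\subseteq S$ and specifies which functions $T\to U$ are permitted. For $T\subseteq S$, let $N(T)$ be the set of users authorized for every step in $T$.

A *plan* is a function $\pi$ from a subset of $S$ to $U$. It is *complete* if its domain is $S$, and *authorized* if $(s,\pi(s))\in A$ for every $s$ in its domain. A complete plan is *valid* if it is authorized and satisfies every constraint.

A constraint is *user-independent* (UI) if its permitted functions are closed under permutations of $U$ [2]. Its satisfaction then depends only on which steps receive the same user. The *counting constraints* $\mathsf{atmost}(T,r)$ and $\mathsf{atleast}(T,r)$ require $|\pi(T)|\le r$ and $|\pi(T)|\ge r$, respectively, and are UI. Binding-of-duty is $\mathsf{atmost}(\{s,s'\},1)$, and separation-of-duty is $\mathsf{atleast}(\{s,s'\},2)$.

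### 2.2 Resiliency

A step is *ready* if it is unassigned and all its predecessors are assigned.

**Definition 1** (Wang and Li [13]). Consider the following game of $k$ rounds. In each round, Player 2 declares at most $t$ users absent. Player 1 then assigns a ready step to an authorized user who is not absent. Player 1 wins if he can move in every round and the resulting plan is valid.

- $W$ is *dynamically $t$-resilient* if Player 1 has a winning strategy.
- $W$ is *decrementally $t$-resilient* if he has one when an absent user must remain absent in all later rounds.
- $W$ is *statically $t$-resilient* if every set of at most $t$ users is avoided by some valid plan.

Each of these properties implies the next. For $V\subseteq U$, let $W[V]$ be the workflow obtained by deleting the users outside $V$. If $W[V]$ is resilient in one of the three senses, then so is $W[V']$ for every $V'\supseteq V$.

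**Definition 2.** For a dynamically $t$-resilient workflow $W$, let $\mu_{\rm dyn}(W,t)$ be the least size of a set $V$ such that $W[V]$ is dynamically $t$-resilient. Let $f_{\rm dyn}(k,t)$ be the supremum of $\mu_{\rm dyn}(W,t)$ over all such workflows with $k$ steps and UI constraints. Let $f_{\rm lin}(k,t)$ be the same supremum over workflows whose steps are linearly ordered. Define $f_{\rm dec}$ and $f_{\rm stat}$ in the same way as $f_{\rm dyn}$, using decremental and static resiliency.

Deleting users cannot make a workflow resilient. Each function is therefore exactly the best size guarantee available to a rule that deletes users and preserves the answer.

To obtain a prescribed number of steps, we sometimes *pad* a workflow. That is, we add steps that occur in no constraint, each with $t+1$ users of its own. Player 1 can always execute such a step, and our strategies for Player 2 ignore it.

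### 2.3 Related work

#### 2.3.1 The work of Crampton et al.

The reduction in [4, Theorem 6 and Lemma 1] considers each set $T$ in each partition of $S$. It marks $k+t$ arbitrary users of $N(T)$, or all of them if there are fewer. Two points about this argument affect our proofs.

First, it relies on [4, Theorem 3], which identifies dynamic resiliency with the following property: for every sequence of $k$ sets of at most $t$ absent users, there are an execution order and a valid plan that avoid the $i$th set in round $i$. We call this property *$t$-resiliency with foresight*. It is strictly weaker than dynamic resiliency. Take two steps joined by a binding-of-duty constraint, three users authorized for both, and $t=1$. With foresight we can choose a user who is present in both rounds. In the game, Player 2 removes whoever performed the first step.

Second, the marking rule need not preserve dynamic resiliency. Let $t=1$ and $s_1<s_2<s_3$, with separation-of-duty between $s_1$ and each of $s_2,s_3$. Authorize $u_1,u_2$ for $\{s_1,s_2\}$, authorize $u_3,u_4$ for $\{s_1,s_3\}$, and authorize $u_5,u_6$ for $s_1$ alone. Player 1 wins by giving $s_1$ to $u_5$ or $u_6$. However, the rule may mark only $u_1,\dots,u_4$. If $s_1$ is then given to $u_1$, say, Player 2 wins by removing $u_2$ in the second round.

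We work with the game itself. Section 3 repairs the marking rule, so the fixed-parameter tractability of dynamic resiliency stated in [4] remains true. Section 5.2 shows that exponentially many users may be needed with foresight too.

#### 2.3.2 Other work

Wang and Li proved that deciding decremental or dynamic resiliency is PSPACE-complete [13], and Fong proved that deciding static resiliency is $\Pi_2^p$-complete [6]. Gutin, Kratsch and Wahlström [8] studied user reductions for workflow satisfiability. Their lower bounds are conditional and concern what can be computed in polynomial time, since in that setting a sufficient set of $k$ users always exists. Crampton et al. [3] bound the size of optimal authorization policies and apply their framework to another notion of resiliency. Saurav [11] studies the online hiring of a workforce that tolerates failures in a matching model. We know of no earlier superpolynomial lower bound on $f_{\rm dyn}(k,t)$ for fixed $t$.

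We borrow several standard ideas. Marking in disjoint layers is familiar from sparse connectivity certificates [9], and is also used in [11]. Balancing a branching bound against a binomial coefficient is common in exact algorithms [5]. Our anchor steps play the part of the palette in reductions to graph coloring [7]. The static upper bound is a direct application of Bollobás's inequality [1], as in the theory of critical hypergraphs [12].

## 3 Reducing the set of users

Informally, few users are needed early in the game because there are few histories. Few are needed late in the game because there are few small sets of steps. The following lemma combines these observations.

An *order ideal* is a set of steps that contains all predecessors of its members. For $0\le i\le k$, let $\mathcal D_i$ be the family of subsets of $S$ that are disjoint from some order ideal of size $i$.

**Lemma 1.** *If $W$ is dynamically $t$-resilient and its constraints are UI, then for every $0\le i\le k$,*
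$$\mu_{\rm dyn}(W,t)\le 2(q^i-1)+k(k+t)\,|\mathcal D_i|.$$

*Proof.* At every incomplete position from which Player 1 can win, there are $q$ moves with distinct users that lead to positions from which he can win. Otherwise Player 2 could remove the users of all such moves. Fix $q$ of them at each such position, and call them the *chosen* moves.

Let $V_0$ be the set of users that occur in the first $i$ rounds of plays consisting of chosen moves. Then $|V_0|\le q+\dots+q^i\le2(q^i-1)$.

For $j=1,\dots,k$, form a layer $M_j$ as follows. For each $T\in\mathcal D_i$, put into $M_j$ any $k+t$ users of $N(T)\setminus V_{j-1}$, or all of them if there are fewer. Then set $V_j=V_{j-1}\cup M_j$. By construction,
$$T\in\mathcal D_i\ \text{ and }\ N(T)\not\subseteq V_j\quad\Longrightarrow\quad|N(T)\cap M_j|\ge k+t.\tag{1}$$
The set $V_k$ satisfies the required size bound. We show that Player 1 wins on $W[V_k]$.

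He maintains an imaginary position $\pi$ of $W$, reached by chosen moves. He also maintains an injection $\varphi$ from the users of $\pi$ to $V_k$, such that the real position is $\varphi\circ\pi$. In the first $i$ rounds he makes any available chosen move, and $\varphi$ is the identity.

Let $S'$ be the set of steps unassigned after round $i$. After each round $r\ge i$, he ensures that every user $u$ of $\pi$ satisfies two conditions:

- (a) $\varphi(u)$ is authorized for every step of $S'$ for which $u$ is authorized;
- (b) $\varphi(u)=u$ or $\varphi(u)\notin V_{k-r}$.

Consider a round $r>i$, and let $j=k-r+1$. There are two cases.

*Some chosen move $(s,u)$ has a user who neither occurs in $\pi$ nor lies in $V_j$.* Let $T$ be the set of steps of $S'$ for which $u$ is authorized, so that $s\in T\in\mathcal D_i$. By (1), $N(T)\cap M_j$ has at least $k+t$ members. At most $t$ are absent, and at most $k-1$ lie in the image of $\varphi$. Player 1 takes one of the others as $\varphi(u)$ and plays $(s,\varphi(u))$. Condition (a) holds by the choice of $T$, and (b) holds because $M_j\cap V_{j-1}=\emptyset$.

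*The user of every chosen move occurs in $\pi$ or lies in $V_j$.* Extend $\varphi$ by the identity to the users of $V_j$ that do not occur in $\pi$. By (b) for round $r-1$, the extension is injective. The users of the $q$ chosen moves thus have distinct images, and one of these images is not absent. Player 1 makes the corresponding move and restricts $\varphi$ to the users of the new imaginary position. Both conditions are preserved.

At the end, $\pi$ is valid and $\varphi\circ\pi$ is authorized. Since $\varphi$ extends to a permutation of $U$ and the constraints are UI, $\varphi\circ\pi$ is valid. ∎

For $i>0$ the set $V_0$ depends on a winning strategy, so we use the lemma only as an existence statement. For $i=0$ no strategy is needed to construct the layers, and we obtain the following.

**Corollary 1.** *Given a workflow $W$ with UI constraints, we can compute, in time $2^k$ times a polynomial, a set $V$ of at most $k(k+t)2^k$ users such that $W$ is dynamically $t$-resilient if and only if $W[V]$ is.*

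Much less is needed when no constraint can force a user to be reused.

**Proposition 1.** *If $W$ is dynamically $t$-resilient and has only at-least constraints, then $\mu_{\rm dyn}(W,t)\le k^2(k+t)$.*

*Proof.* Construct the layers as above, with $V_0=\emptyset$ and with the $k$ singletons in place of $\mathcal D_i$. Player 1 again maintains an imaginary play of chosen moves. In round $r$, let $j=k-r+1$.

If some chosen move $(s,u)$ has $u\notin V_j$, he makes it in the imaginary play. In the real play he gives $s$ to a *substitute* in $N(\{s\})\cap M_j$ who is neither absent nor previously used; one exists by (1). Otherwise he makes an available chosen move in both plays.

A substitute is never used again, because later moves use only $V_{j-1}$. Hence two steps with the same real user have the same imaginary user. The real plan therefore has at least as many users as the imaginary plan on every scope. ∎

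## 4 Dynamic resiliency

We now construct workflows that match Lemma 1. In each of them, Player 2 uses the early rounds to select a set $R$ of steps. He then forces a single user to perform all of $R$.

### 4.1 Linearly ordered steps

Let $\theta=\log_2(t+1)$ and $\lambda_t=2^{\theta/(1+\theta)}$.

**Theorem 1.** *For every fixed $t\ge1$, we have $f_{\rm lin}(k,t)=O(k^2\lambda_t^k)$ and $f_{\rm lin}(k,t)=\Omega(\lambda_t^k/\sqrt k)$.*

*Proof.* For a linear order, $|\mathcal D_i|=2^{k-i}$. Lemma 1 with $i=\lceil k/(1+\theta)\rceil$ gives the upper bound.

For the lower bound, let $k$ be large, and put $h=\lceil(k-2q)/(1+\theta)\rceil$ and $r=k-2q-h$. The steps are
$$a_1<\dots<a_q<s_1<\dots<s_h<z_1<\dots<z_q<y_1<\dots<y_r.$$
Let $\mathcal R$ be the family of $\lfloor r/2\rfloor$-subsets of $\{y_1,\dots,y_r\}$. Since $q^h\ge2^r$, there is a surjection $x\mapsto R(x)$ from $[q]^h$ to $\mathcal R$.

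For each $j\in[q]$, create $q$ *clerks* authorized for $a_j$, all the $s_i$ and all the $y_i$. For each $j\in[q]$ and $R\in\mathcal R$, create $q$ *specialists* authorized for $\{z_j\}\cup R$. There is one UI constraint. It requires that, for some $x\in[q]^h$,
$$\pi(s_i)=\pi(a_{x_i})\ \text{ for all }i\in[h],\qquad\text{and}\qquad\pi(R(x))\subseteq\{\pi(z_1),\dots,\pi(z_q)\}.$$

Player 1 assigns any available clerks to the $a_j$; these clerks are necessarily distinct. He gives each $s_i$ to one of them, which determines $x$. He then assigns specialists for $R(x)$ to the $z_j$. Each step of $R(x)$ goes to one of these specialists, and each other $y_i$ goes to a clerk. In every round he has at least $q$ users to choose from, so he wins.

Now suppose that he wins on $W[V]$, and fix $x\in[q]^h$. At step $s_i$, Player 2 removes the $t$ users $\pi(a_j)$ with $j\ne x_i$. In the last $r$ rounds he removes $\pi(z_2),\dots,\pi(z_q)$. Then $\pi(z_1)$ must perform all of $R(x)$, and so is a specialist for $R(x)$. Thus
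$$|V|\ge|\mathcal R|=\Omega(2^r/\sqrt r)=\Omega(\lambda_t^k/\sqrt k).\qquad∎$$

### 4.2 Partially ordered steps

Let $H(\alpha)=-\alpha\log_2\alpha-(1-\alpha)\log_2(1-\alpha)$, and define
$$\beta_t=\max_{0\le\alpha\le1}\ \min\{(t+1)^\alpha,\ 2^{H(\alpha)}\}.$$
For $t\ge3$, the maximum is attained at $\alpha=1/2$ and $\beta_t=2$. For $t\in\{1,2\}$, it is attained at the unique $\alpha\in(1/2,1)$ at which the two terms are equal. This gives $\alpha\approx0.773$ and $\beta_1\approx1.709$ for $t=1$, and $\alpha\approx0.609$ and $\beta_2\approx1.953$ for $t=2$.

**Theorem 2.** *For every fixed $t\ge1$, we have $f_{\rm dyn}(k,t)=(\beta_t+o(1))^k$. More precisely:*

*(a) $f_{\rm dyn}(k,t)=O(k^2\beta_t^k)$.*

*(b) For every $\varepsilon\in(0,1)$ there is a constant $\kappa=\kappa(t,\varepsilon)$ such that, for all sufficiently large $k$, some dynamically $t$-resilient workflow $W$ with $k$ pairwise incomparable steps satisfies*
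$$\mu_{\rm dyn}(W,t)\ge(\beta_t-\varepsilon)^k.$$
*This workflow has at most $\kappa k$ constraints, each a counting constraint on at most $\kappa$ steps. Each of its valid plans involves at most $\kappa$ users.*

In Theorem 1, some steps select $R$ and the others are candidates for membership in $R$. To do better, we use the same steps for both purposes. Player 2 will steer *which steps* are executed early, and $R$ will consist of those left over.

The difficulty is that Player 2 can only remove users, while Player 1 chooses the order of the steps. Moreover, constraints see only the final plan and cannot refer to that order. We overcome this by making each intended move reveal the choice made in the preceding one. If Player 1 runs ahead, he eventually has a skipped move that only one user can make, and Player 2 keeps that user away.

#### 4.2.1 The construction

Fix integers $1\le h<L$. Let $\mathcal T$ be the set of non-empty words over $[q]$ of length at most $h$. Prefixes are always non-empty, and a word counts as a prefix of itself. A *labeling* is a map $\sigma:\mathcal T\to[L]$ that is injective on the prefixes of each word. For $w\in[q]^h$, put
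$$R_\sigma(w)=[L]\setminus\{\sigma(v):v\text{ is a prefix of }w\}.$$
The following lemma is proved in Appendix A.

**Lemma 2.** *There is a labeling $\sigma$ for which the number $K$ of distinct sets $R_\sigma(w)$ satisfies*
$$K\ge\frac1{h+1}\min\left\{q^h,\binom Lh\right\}.$$

Fix such a labeling and an integer $m\ge1$. We define a workflow $W_m$ whose steps are pairwise incomparable.

**Roles.** Every user will have exactly one role. There are two types.

- The *clerk roles* are the triples $(p,c,w)$ with $p\in\{0,1\}$, $c\in[q]$ and $w\in\mathcal T$, together with the triples $(2,c,d)$ with $c,d\in[q]$.
- The *specialist roles* are the pairs $\langle d,j\rangle$ with $d,j\in[q]$.

**Steps.** There are *stages* $S_e=\{e\}\times[L]$ for $e\in[m]$, and a last stage $S_{m+1}=\{g\}$. In addition, each role $\rho$ has an *anchor* step $z_\rho$. Let $Z$ be the set of anchors, and let $Z'$ be the set of the $q^2$ anchors of specialist roles. Note that $|Z|$ does not depend on $m$.

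Let $\mathcal R$ be the family of all sets $\bigcup_{e\in[m]}\{e\}\times R_\sigma(w_e)$ with $w_1,\dots,w_m\in[q]^h$. It has $K^m$ members, all of size $m(L-h)$.

**Users.** A user with role $\rho$ is authorized for $z_\rho$ and for no other anchor. The users and their remaining authorizations are as follows.

- Each role $(p,c,w)$ with $p\in\{0,1\}$ has $q$ users. They are authorized for $(e,\sigma(w))$ for every $e\in[m]$ with $e\equiv p\pmod2$, except that for $e=1$ we also require $c=1$.
- Each role $(2,c,d)$ has $q$ users, authorized for $g$.
- For each specialist role and each $R\in\mathcal R$, there are $q$ users with that role who are authorized for the steps of $R$. We call them *specialists for $R$*.

The user assigned to $z_\rho$ is the *holder* of $\rho$. In an authorized plan, different roles have different holders.

**Constraints.** An *option* is a pair $(s,\rho)$ such that $s\notin Z$ and some user with role $\rho$ is authorized for $s$. A plan *uses* this option if it gives $s$ to the holder of $\rho$. Two options $(s,\rho)$ and $(s',\rho')$ with $s\neq s'$ *conflict* in each of the following cases.

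1. Both steps lie in the same stage, $\rho=(p,c,w)$ and $\rho'=(p,c',w')$, and either $c\ne c'$ or neither of $w,w'$ is a prefix of the other.
2. For some $e\in[m]$ we have $s\in S_e$ and $s'\in S_{e+1}$; moreover $\rho=(p,c,w)$ with $|w|=h$, and $\rho'$ is a clerk role whose second entry is not the last letter of $w$.
3. We have $s=g$, $\rho=(2,c,d)$ and $\rho'=\langle d',j\rangle$ with $d'\ne d$.

In each case, no user with role $\rho$ is authorized for $s'$, and no user with role $\rho'$ is authorized for $s$. The constraints are:

- (C1) $\mathsf{atmost}(Z\cup\{s\},|Z|)$ for every $s\notin Z$;
- (C2) $\mathsf{atleast}(Z'\cup S_e,\,q^2+h)$ for every $e\in[m]$;
- (C3) $\mathsf{atleast}(\{s,s',z_\rho,z_{\rho'}\},3)$ for every pair of conflicting options $(s,\rho)$ and $(s',\rho')$.

#### 4.2.2 The valid plans

Let $\ell=mh+1$. Write a word $x\in[q]^\ell$ as $w_1\cdots w_md$, where each $w_e$ has length $h$. Put $c_1=1$, and let $c_{e+1}$ be the last letter of $w_e$.

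We associate $\ell$ options with $x$. For $e\in[m]$ and a prefix $v$ of $w_e$, let
$$o_{(e-1)h+|v|}(x)=\big((e,\sigma(v)),\ (e\bmod2,\,c_e,\,v)\big),$$
and let $o_\ell(x)=(g,(2,c_{m+1},d))$. These options involve $\ell$ distinct steps. The remaining steps outside $Z$ form the set
$$R(x)=\bigcup_{e\in[m]}\{e\}\times R_\sigma(w_e)\in\mathcal R.$$
Two facts follow directly from the definition.

- (F1) The option $o_i(x)$ depends only on $x_1,\dots,x_i$. For fixed $x_1,\dots,x_{i-1}$, the $q$ values of $x_i$ give $q$ different roles.
- (F2) The option $o_i(x)$ determines $i$, $x_i$ and, if $i\ge2$, also $x_{i-1}$.

For (F2), the stage and the length of the role's word give $i$, and the last letter of that word is $x_i$. The letter $x_{i-1}$ is the preceding letter of the word or, if there is none, the second entry of the role.

We say that a complete plan *follows* $x$ if it uses $o_1(x),\dots,o_\ell(x)$ and gives every step of $R(x)$ to the holder of one of $\langle x_\ell,1\rangle,\dots,\langle x_\ell,q\rangle$.

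**Lemma 3.** *An authorized complete plan for $W_m$ is valid if and only if it follows some $x\in[q]^\ell$.*

*Proof.* Since the holders are distinct, (C1) says that every step is performed by a holder. Given this, (C2) says that at least $h$ clerks work in each stage $S_e$ with $e\in[m]$. A constraint in (C3) fails exactly when both $s$ and $s'$ are given to holders of $\rho$ or $\rho'$. By the authorizations, this happens exactly when both options are used. Thus (C3) says that no two conflicting options are used. A plan that follows a word has all three properties.

Conversely, consider a valid plan and a stage $S_e$ with $e\in[m]$. The clerks working in $S_e$ are holders, so they have distinct roles. By conflicts of type 1, these roles have a common second entry, and their words form a chain in the prefix order. There are at least $h$ such words, so they are exactly the prefixes of one word $w_e\in[q]^h$.

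A clerk is authorized for at most one step of $S_e$. Hence the steps of $\{e\}\times R_\sigma(w_e)$ are performed by specialists. By the authorizations for $S_1$ and conflicts of type 2, the common second entry in stage $e$ is $c_e$. Likewise, $g$ is performed by the holder of $(2,c_{m+1},d)$ for some $d$. By conflicts of type 3, every specialist who works outside $Z$ has a role $\langle d,j\rangle$. So the plan follows $w_1\cdots w_md$. ∎

#### 4.2.3 Strategies for the two players

**Lemma 4.** *$W_m$ is dynamically $t$-resilient.*

*Proof.* Player 1 first assigns the anchors of all clerk roles, each of which has $q$ authorized users. He then constructs a word $x$ letter by letter. By (F1), the $q$ possibilities for $o_i(x)$ involve $q$ different holders, so he can play one of them.

Once $x$ is complete, he assigns to each anchor in $Z'$ a specialist for $R(x)$. There are $q$ candidates for each anchor. Finally, he gives each step of $R(x)$ to an available holder of one of the $q$ roles $\langle x_\ell,j\rangle$. The plan is authorized and follows $x$. ∎

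**Lemma 5.** *For every $x^*\in[q]^\ell$, Player 2 has a strategy such that every play won by Player 1 involves a specialist for $R(x^*)$. Consequently, $\mu_{\rm dyn}(W_m,t)\ge K^m$.*

*Proof.* Consider a move that gives a step $s\notin Z$ to a user with role $\rho$. We call it *premature* if that user is not a holder at the time of the move. Its *rank* is $i$ if $(s,\rho)=o_i(x)$ for some $x$, and is $\ell+1$ if $\rho$ is a specialist role. The rank is well defined by (F2).

If the current position has no valid extension, Player 2 has already won and removes nobody. Otherwise, by Lemma 3, the position extends to a plan that follows some word $x$. A move of rank $i\le\ell$ reveals $x_i$, and so does a move of rank $i+1$. This follows from (F2), except for rank $\ell+1$, where the role has the form $\langle x_\ell,j\rangle$.

In each round, Player 2 applies the first applicable rule below. Roles that do not yet have a holder are skipped.

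- (P1) If a premature move has been made, remove the user who made the first one.
- (P2) If some rank in $[\ell]$ has not been played, let $i$ be the least such rank. Then $x_1,\dots,x_{i-1}$ are known. By (F1), each value $d$ of $x_i$ determines the role $\rho_d$ of $o_i(x)$.
  - (i) If a move of rank $i+1$ has been played, then $x_i$ is known. Remove the holder of $\rho_{x_i}$.
  - (ii) Otherwise, remove the holders of the roles $\rho_d$ with $d\ne x^*_i$.
- (P3) Remove the holders of $\langle x^*_\ell,2\rangle,\dots,\langle x^*_\ell,q\rangle$.

Each rule removes at most $t$ users. Suppose that the play ends in a valid plan, which follows $x$.

*No move is premature.* Otherwise, the user who made the first premature move is absent in all later rounds. That user never becomes a holder, contrary to (C1). Thus (P1) is never applied, and every move outside $Z$ is made by a user who is already a holder.

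*The ranks are played in increasing order.* Each rank in $[\ell]$ is played exactly once, and rank $\ell+1$ is played at least once. Let $\tau_i$ be the first round in which rank $i$ is played. If $\tau_1,\dots,\tau_{\ell+1}$ is not increasing, there are $i<j$ with
$$\tau_i=\max\{\tau_1,\dots,\tau_j\}.$$
At the start of round $\tau_i$, the least unplayed rank is $i$, and rank $i+1$ has been played. Rule (P2)(i) then removes the very user who makes the move $o_i(x)$ in that round, a contradiction.

It follows that (P2)(ii) applies in round $\tau_i$ for every $i\in[\ell]$, and hence $x=x^*$. It also follows that all steps of $R(x^*)$ are executed after round $\tau_\ell$, when (P3) applies. They are therefore all performed by the holder of $\langle x^*_\ell,1\rangle$. Since the members of $\mathcal R$ have equal size, this user is a specialist for $R(x^*)$.

Player 2 can use this strategy in any $W_m[V]$. If $W_m[V]$ is dynamically $t$-resilient, then $V$ must contain a specialist for each of the $K^m$ members of $\mathcal R$. ∎

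*Proof of Theorem 2.* Let $\alpha\in[1/2,1)$ attain the maximum in the definition of $\beta_t$.

(a) For $t\ge3$, use Corollary 1. For $t\le2$, apply Lemma 1 with $i=\lceil\alpha k\rceil$. Then $q^i\le q\beta_t^k$, and the entropy bound for binomial sums gives
$$|\mathcal D_i|\le\sum_{j\le(1-\alpha)k}\binom kj\le2^{H(\alpha)k}=\beta_t^k.$$

(b) Put $h=\lfloor\alpha L\rfloor$. As $L\to\infty$, the $L$th root of the bound in Lemma 2 tends to $\beta_t$. Fix $L$ so that $K^{1/L}\ge\beta_t-\varepsilon/2$. Given $k$, let $m=\lfloor(k-|Z|-1)/L\rfloor$, and pad $W_m$ with fewer than $L$ steps so that it has $k$ steps.

By Lemmas 4 and 5, this workflow is dynamically $t$-resilient, and the number of users it needs is at least
$$K^m\ge(\beta_t-\varepsilon/2)^{mL}\ge(\beta_t-\varepsilon)^k$$
for large $k$, since $k-mL$ is bounded. Every scope has at most $|Z|+L$ steps, and every valid plan involves at most $|Z|+L$ users. Each stage gives rise to a bounded number of constraints, so there are $O(k)$ in total. ∎

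### 4.3 Many absent users

The construction above has more than $t$ anchors, so it gives nothing when $t\ge k$. Two additional steps remove this limitation, at the cost of a constraint that is UI but is no longer a counting constraint.

**Theorem 3.** *For every $\varepsilon\in(0,1)$ there is $k_0$ such that, for all $k\ge k_0$ and all $t\ge3$,*
$$(2-\varepsilon)^k\le f_{\rm dyn}(k,t)\le k(k+t)2^k.$$

*Proof.* The upper bound follows from Corollary 1.

For the lower bound, take the workflow of Theorem 2(b) for three absent users, with $k-2$ steps and with $\varepsilon/2$ in place of $\varepsilon$. Wherever the construction creates four identical users, create $t+1$ instead. The proofs of Lemmas 3–5, for three absent users, are unaffected, and every step now has at least $t+1$ authorized users. Call these steps, users and constraints *old*.

Add a step $b$ incomparable with the old steps, and a step $b'$ that follows all other steps. Add disjoint sets of new users $P$, $P'$ and $Q$, with $|P|=|P'|=t-3$ and $|Q|=4$. Authorize $P\cup Q$ for $b$, and $P'\cup Q$ for $b'$. Replace the constraints by the single UI constraint
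$$\pi(b)\ne\pi(b'),\quad\text{or all old constraints hold.}$$

As long as all of $P$ is absent, at most three old users are absent, and Player 1 follows his old strategy. If he completes the old steps in this way, he gives $b$ and $b'$ to any available authorized users. If instead a member of $P$ is available in some earlier round, he gives $b$ to that user. This guarantees $\pi(b)\ne\pi(b')$, and he finishes with arbitrary authorized moves. So the new workflow is dynamically $t$-resilient.

Now fix $x^*$. In every round but the last, let Player 2 remove $P$ together with the at most three users prescribed by Lemma 5. Then $\pi(b)\in Q$. In the last round, in which $b'$ is executed, he removes the $t$ users of $(P'\cup Q)\setminus\{\pi(b)\}$. This forces $\pi(b')=\pi(b)$.

Player 1 can therefore win only by satisfying the old constraints, which requires a specialist for $R(x^*)$. Hence at least $(2-\varepsilon/2)^{k-2}$ users are needed. This is at least $(2-\varepsilon)^k$ once $k$ exceeds a bound that does not depend on $t$. ∎

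In particular, the reduction of Corollary 1 is optimal up to a factor $2^{o(k)}$ whenever $3\le t\le2^{o(k)}$.

## 5 Weaker notions of resiliency

### 5.1 Static and decremental resiliency

We use the following form of Bollobás's inequality [1]. Suppose that $F_1,\dots,F_n$ are sets of size at most $a$, that $D_1,\dots,D_n$ are sets of size at most $b$, and that $F_i\cap D_j=\emptyset$ if and only if $i=j$. Then $n\le\binom{a+b}{b}$.

**Theorem 4.** *For all $k,t\ge1$, both $f_{\rm stat}(k,t)$ and $f_{\rm dec}(k,t)$ lie between*
$$\left\lfloor\frac{k}{3t+1}\right\rfloor^{t+1}\qquad\text{and}\qquad k\binom{k+t}{t}.$$
*In particular, both are $\Theta(k^{t+1})$ for fixed $t$.*

*Proof.* *Static upper bound.* Choose a minimal family $F_1,\dots,F_n$ of user sets of valid plans such that every set of at most $t$ users is disjoint from some $F_i$. By minimality, for each $i$ there is a set $D_i$ of at most $t$ users that is disjoint from $F_i$ and meets every other $F_j$. Hence $n\le\binom{k+t}t$, and it suffices to keep $\bigcup_iF_i$.

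*Decremental upper bound.* Call $(\pi,V,b)$ *winning* if Player 1 can win from position $\pi$, at the start of a round, when the available users are $V$ and Player 2 may remove $b$ more. This property is preserved when $V$ is enlarged. It is also preserved when $(V,b)$ is replaced by $(V\setminus D,\,b-|D|)$, where $D\subseteq V$ and $|D|\le b$.

Put $G(r,b)=\binom{r+b+1}{b+1}-1$. We claim that if $(\pi,V,b)$ is winning and $r$ steps remain, then $(\pi,V',b)$ is winning for some $V'\subseteq V$ with $|V'|\le G(r,b)$. We use induction on $r+b$. If $r=0$, take $V'=\emptyset$.

Otherwise, let $(s,u)$ be a winning reply when nobody is removed, and let $\pi'$ be the resulting position. Induction applied to $(\pi',V,b)$ gives a set $V_1$. If $b\ge1$, induction applied to $(\pi,V\setminus\{u\},b-1)$ gives a set $V_2$; if $b=0$, let $V_2=\emptyset$. Put $V'=\{u\}\cup V_1\cup V_2$. Then
$$|V'|\le1+G(r-1,b)+G(r,b-1)=G(r,b).$$

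Suppose that Player 2 removes $D\subseteq V'$. If $u\notin D$, Player 1 plays $(s,u)$ and reaches the winning triple $(\pi',V'\setminus D,b-|D|)$. If $u\in D$, he replies as he would to the removal of $D\setminus\{u\}$ in the winning triple $(\pi,V'\setminus\{u\},b-1)$. This proves the claim. Finally,
$$G(k,t)=\sum_{j=1}^k\binom{j+t}t\le k\binom{k+t}t.$$

*Lower bound.* Let $p=\lfloor k/(3t+1)\rfloor$; we may assume $p\ge1$. For each $(i,a)\in[t]\times\mathbb Z_p$, create a *switch*, consisting of two steps and an *operator* authorized for just these two. A switch is *open* in a plan if its steps have different users.

Create also the steps $\{0,\dots,t\}\times\mathbb Z_p$, which we call the *grid*. For each $y\in\mathbb Z_p^{t+1}$, create a user $v_y$ authorized for the grid steps $(0,y_0),\dots,(t,y_t)$. Give every step $t+1$ further users authorized for that step alone. Order the steps linearly with the switches first, and pad to $k$ steps.

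The constraint requires that at most $t$ switches are open. In addition, if the open switches are exactly $(1,d_1),\dots,(t,d_t)$, it requires for every $a\in\mathbb Z_p$ that the grid steps
$$(0,a),\ (1,a+d_1),\ \dots,\ (t,a+d_t)$$
have the same user. This constraint is UI.

In the decremental game, Player 1 uses each operator whenever possible. A switch then opens only if its operator has been removed, so at most $t$ switches open. If $t$ switches open, no other user can be absent, and all the $v_y$ are available. If fewer open, the grid is unconstrained. So $W$ is decrementally, and hence statically, $t$-resilient.

Suppose that $W[V]$ is statically $t$-resilient, as it is if it is decrementally $t$-resilient. Given $y$, remove the operators of the switches $(i,y_i-y_0)$ for $i\in[t]$. These switches must be open, and no other switch may be. So one user performs the grid steps $(0,y_0),\dots,(t,y_t)$, and that user is $v_y$. Hence $|V|\ge p^{t+1}$. ∎

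The static argument needs only a bound on the number of users in a valid plan. Applying it to Theorem 2(b) separates the models on a single workflow.

**Corollary 2.** *Fix $t\ge1$ and $\varepsilon\in(0,1)$. For all large $k$, there is a dynamically $t$-resilient workflow with $k$ steps and only counting constraints in which $O(1)$ users suffice for static $t$-resiliency, $O(k^{t+1})$ suffice for decremental $t$-resiliency, and at least $(\beta_t-\varepsilon)^k$ are needed for dynamic $t$-resiliency.*

### 5.2 Resiliency with foresight

For the property tested in [4], a single counting constraint already forces almost $2^k$ users.

**Proposition 2.** *For every even $k\ge4$, there is a workflow with $k$ linearly ordered steps and the single constraint $\mathsf{atmost}(S,2)$ that is $1$-resilient with foresight, and in which each of $\binom k{k/2}$ users is indispensable for this property.*

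*Proof.* Let $k=2r+2$ and $S=\{s_0\}\cup Y$, where $|Y|=2r+1$. Two users $a$ and $b$ are authorized for all of $Y$. For each $r$-subset $T$ of $Y$, two specialists are authorized for $\{s_0\}\cup T$. There are $2\binom{2r+1}r=\binom k{k/2}$ specialists.

Given the absences, one of $a$ and $b$, say $a$, is absent on a set $X\subseteq Y$ of at most $r$ steps. Choose an $r$-set $T$ with $X\subseteq T\subseteq Y$, and a specialist for $T$ who is present at $s_0$. That specialist performs $\{s_0\}\cup X$, and $a$ performs the other steps.

Now let $u$ and $u'$ be the specialists for some $T$. Let $u'$ be absent at $s_0$, let $a$ be absent on $T$, and let $b$ be absent on $Y\setminus T$. In a valid plan, $s_0$ is performed by a specialist $v\ne u'$, who performs at most $r$ steps of $Y$. The only other user performs at least $r+1$ steps of $Y$, and so must be $a$. Then $v$ performs all of $T$, so $v=u$. ∎

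## 6 Concluding remarks

We have determined how far the user reduction of Crampton et al. can be improved for UI constraints. For dynamic resiliency, the Bell number can be replaced by $2^k$, and the base $2$ is optimal as soon as three users may be absent. For one or two absent users the optimal bases are $\beta_1$ and $\beta_2$. For fixed $t$, the exponential growth disappears if absent users never return, or if all constraints are at-least constraints.

Three questions remain open. First, our upper bounds for $t\le2$ and for linear orders use a winning strategy. We do not know whether sets of that size can be found in time $2^{O(k)}$ times a polynomial. Second, the scopes in Theorem 2(b) grow as $\varepsilon$ tends to zero. It would be useful to know the growth rate for the five-step counting constraints used in the experiments of [4]. Third, when $t$ is proportional to $k$, the bounds in Theorem 4 differ by an exponential factor, and the correct base is unknown.

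## Appendix A. Proof of Lemma 2

Process the words of $\mathcal T$ in order of increasing length. Choose each $\sigma(w)$ uniformly, with fresh randomness, from the values not taken on the proper prefixes of $w$.

Let $w,w'\in[q]^h$ agree in exactly their first $h-d$ letters before first differing, where $0\le d\le h$ and $d=0$ means $w=w'$. Condition on the labels of their common prefixes. The remaining labels along $w$ and along $w'$ then form independent, uniformly random $d$-subsets of the same set of size $L-h+d$. Hence
$$\Pr[R_\sigma(w)=R_\sigma(w')]=\binom{L-h+d}{d}^{-1}.$$
For given $w$ and $d$, there are at most $q^d$ such words $w'$.

Put $a_d=q^d/\binom{L-h+d}d$. The ratio
$$\frac{a_{d+1}}{a_d}=\frac{q(d+1)}{L-h+d+1}$$
increases with $d$, so the largest of $a_0,\dots,a_h$ is one of the two ends. Thus every $a_d$ is at most $a=\max\{1,\ q^h/\binom Lh\}$.

The expected number of ordered pairs $(w,w')$ with $R_\sigma(w)=R_\sigma(w')$ is therefore at most $q^h(h+1)a$. Fix a labeling for which the number of such pairs is at most this value. If $R_\sigma$ takes $K$ distinct values, the Cauchy–Schwarz inequality shows that there are at least $q^{2h}/K$ such pairs. It follows that
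$$K\ge\frac{q^h}{(h+1)a}=\frac1{h+1}\min\left\{q^h,\binom Lh\right\}.\qquad∎$$
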